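# Resolving Rare Events with Score-based Generative Models: the Sharp Cost in Denoising Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) are applied to heavy-tailed data in order to reproduce rare events. However, their distribution-free guarantees in KL divergence or total variation certify an event of probability $e^{-r}$ only after a number of steps exponential in $r$. We ask how many steps are really needed. Consider the Euler–Maruyama (DDPM) sampler on a fixed noise range, with exact score and initialization. We show that relative accuracy $\varepsilon$, on all events of probability at least $e^{-r}$ and for all targets on $\mathbb R^d$, takes
$$\Theta\Big(\frac{d\,r+\sqrt d\,r^{3/2}}{\varepsilon}\Big)$$
steps, as soon as $r\gtrsim\log(2d/\varepsilon)$. First, we prove the upper bound without any assumption on the target. Second, we match both terms with a single family of random targets with Poisson–Dirichlet weights. In fixed dimension, $N$ steps therefore resolve probabilities down to $\exp(-\Theta(N^{2/3}))$ and, in the worst case, no further. The obstruction comes from the boundaries between modes. For Student mixtures, by contrast, the relative error is $O(1/N)$ uniformly over all events.

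## 1 Introduction

An SGM [Ho et al., 2020; Song et al., 2021] produces samples by discretizing the time reversal of a Gaussian noising process. Fassina et al. [2026] showed that, with early stopping and a suitable initialization, the Variance Exploding (VE) sampler converges in KL divergence for every target. Their motivation is the generation of extreme events, and their experiments evaluate quantiles up to level $0.9999$ after about twenty-five denoising steps.

These experiments measure something that a KL bound barely sees. A divergence of order $d/N$ guarantees relative accuracy on an event of probability $e^{-r}$ only when $N\gtrsim de^{r}$. This leads to the following question: *with no assumption on the target, how many denoising steps does it take to get all events of probability at least $e^{-r}$ right in relative terms?* A Gaussian target, whose variance is reproduced with error $O(1/N)$, suggests a cost linear in $r$. We show that the worst-case exponent is $3/2$.

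On the theoretical side, KL bounds of order $d/N$ go back to Benton et al. [2024] and Conforti et al. [2025]. Under moment conditions, Li and Yan [2024] obtained $\tilde O(d/N)$ in total variation and Jiao et al. [2025] obtained $\tilde O(d^2/N^2)$ in KL. The latter answers our question with $N\approx de^{r/2}$. Liu et al. [2026] analyze DDPM in Rényi divergence. Chen et al. [2026] reach total variation accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ with a different sampler, and also compare single DDPM transitions with exact ones. Subedi et al. [2026] measure the discretization bias of rare-event probabilities numerically, and Ashiq et al. [2026] study samples that end between two modes. To our knowledge, the order of the worst-case relative error had not been determined, even for $d=1$.

**Contributions.**

- We bound the relative error on all events of probability at least $e^{-r}$, for every target. The dependence on the noise range is logarithmic (Theorem 2.1).
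- For a fixed noise range, we prove a matching lower bound. This determines the number of steps up to constants, jointly in dimension, rarity and accuracy (Theorem 3.1 and Corollary 3.2).
- For a class of targets containing all Student mixtures, we show that the number of steps does not depend on the rarity (Proposition 4.1).

## 2 Rare Events of Variance Exploding SGMs for General Distributions

### 2.1 Forward and Backward Process

Let $\mu$ be any probability measure on $\mathbb R^d$. We use the noise variance as the time variable. The forward process is then $X_t=X_0+B_t$, where $X_0\sim\mu$ and $B$ is an independent Brownian motion. Its density is $p_t=\mu*\varphi_t$, with $\varphi_t$ the density of $\mathcal N(0,tI)$, and its score is $s_t=\nabla\log p_t$.

Fix a grid $0<\delta=t_0<\dots<t_N=T$ and set
$$h_k=t_k-t_{k-1},\qquad \kappa_k=h_k/t_k,\qquad \kappa=\max_k\kappa_k,\qquad L=\log(4T/\delta).$$
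A geometric grid has $\kappa\le L/N$. The sampler is
$$Y_N\sim p_T,\qquad Y_{k-1}=Y_k+h_k\,s_{t_k}(Y_k)+\sqrt{h_k}\,Z_k,\tag{1}$$
with independent standard Gaussian vectors $Z_k$. This is the scheme of Fassina et al. [2026] with no training or initialization error. After rescaling, it is also the DDPM recursion of Li and Yan [2024]. We write $P$ for the law with density $p_\delta$, and $Q$ for the law of $Y_0$, with density $q$.

### 2.2 Relative control on the approximated process

We study the worst-case error at rarity $r$,
$$\mathcal E(r)=\sup_{\mu}\ \sup_{A:\,P(A)\ge e^{-r}}\Big|\log\frac{Q(A)}{P(A)}\Big|,$$
under two conditions on the grid.

**H1** $\quad r\ge\log(eN/\kappa)$.

**H2** $\quad$ The quantity $\mathrm E_{\rm rare}=\kappa L\,\big(dLr+\sqrt d\,r^{3/2}\big)$ is at most a sufficiently small universal constant.

Since $\mathcal E$ is nondecreasing, H1 can always be met by increasing $r$.

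**Theorem 2.1.** *Under H1 and H2, $\mathcal E(r)\le C\,\mathrm E_{\rm rare}$ for a universal constant $C$.*

**The role of boundaries between modes.** The exponent $3/2$ can be guessed informally. Take $d=1$, two atoms at $\pm R$, and noise levels of order one. A neighbourhood of the origin has rarity $r\asymp R^2$. The derivative of the score is of order $R^2$ on a strip of width $1/R$, and each step taken in this strip inflates the density by about $(\kappa R^2)^2$. A path ending near the origin takes about $1/(\kappa R)$ such steps. The total is $\kappa R^3$.

## 3 Sharpness through Poisson–Dirichlet Targets

### 3.1 A matching lower bound

Set $K(d,r)=dr+\sqrt d\,r^{3/2}$.

**Theorem 3.1.** *There are $c,C>0$, depending only on $T/\delta$, such that for all $d\ge1$, all $r\ge C$ and every grid with $\kappa(d+r)\le c$,*
$$\mathcal E(r)\ \ge\ \sup_\mu\ \sup_{A:\,P(A)\ge e^{-r}}\log\frac{Q(A)}{P(A)}\ \ge\ c\,\frac{K(d,r)}{N}-e^{-cr}.$$

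The bound is thus attained by overestimating a rare event. The targets are atomic measures on a sphere of radius $R$, weighted by the normalized jumps of an $\alpha$-stable subordinator. This is Ruelle's [1987] form of the random energy model. That model was linked to diffusion sampling by Biroli et al. [2024].

The construction works because the posterior weights have the same law at every point and every noise level. They are split between an atom and its competitors with probability of order $\alpha(1-\alpha)$. With $\delta=1$, $R^2-d\asymp r$ and $\alpha=\sqrt d/R$, the resulting error $\kappa R^4\alpha(1-\alpha)$ contains both terms of $K$.

### 3.2 Choice of the number of steps

Fix a schedule $t_k=\mathsf t(k/N)$, where $\mathsf t:[0,1]\to[\delta,T]$ is an increasing Lipschitz bijection. This covers the uniform, geometric and EDM [Karras et al., 2022] schedules. Let $N^\star(d,r,\varepsilon)$ be the least integer such that $\mathcal E(r)\le\varepsilon$ for all $N\ge N^\star$.

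**Corollary 3.2.** *There are $c,C>0$, depending only on the schedule, such that for $d\ge1$, $\varepsilon\in(0,1]$ and $r\ge C\log(2d/\varepsilon)$,*
$$c\,\frac{dr+\sqrt d\,r^{3/2}}{\varepsilon}\ \le\ N^\star(d,r,\varepsilon)\ \le\ C\,\frac{dr+\sqrt d\,r^{3/2}}{\varepsilon}.$$

## 4 Illustration on Heavy-tailed Targets

The hard targets of Section 3 have compact support. Regular heavy tails are much more benign.

**Proposition 4.1.** *Suppose that $\mu$ has a density whose logarithm is $\ell$-Lipschitz. Let $q^\pi$ be the output density of (1) when it is initialized with a density $\pi$. If $a=\kappa L\sqrt d\,(dL+\ell^2T)^{3/2}$ is at most a small universal constant, then*
$$\sup_{\mathbb R^d}\Big|\log\frac{q^\pi}{p_\delta}\Big|\le\sup_{\mathbb R^d}\Big|\log\frac{\pi}{p_T}\Big|+Ca.$$

Finite mixtures of Student distributions, such as the heavy-tailed target of Fassina et al. [2026], satisfy the assumption. For them, if the initializing flow is accurate in relative terms and the score is exact, one grid serves all quantiles. The conclusion fails for a Gaussian target: the output of (1) is then a Gaussian of strictly larger variance, so $q/p_\delta$ is unbounded for every $N$.

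## 5 Discussion and Conclusion

We determined the cost of relative accuracy on rare events for the standard first-order stochastic sampler. Three questions remain: (i) the dependence on the noise range, (ii) the effect of learning, and (iii) other schemes.

Concerning (i), the bounds match for a fixed ratio $T/\delta$, and we do not claim that the powers of $L$ in Theorem 2.1 are optimal. The lower bound also excludes grids containing a relative step larger than $c/(d+r)$.

Concerning (ii), our results isolate the discretization error. Theorem 3.1 describes an error that survives perfect training. Extending Theorem 2.1 to a learned score would require control of its error on rare regions.

Concerning (iii), the lower bound is specific to (1). We do not know whether a higher-order scheme can achieve a cost linear in $r$ for all targets.

## 6 Proofs of Theorem 2.1 and Proposition 4.1

- Section 6.1 collects identities and moment bounds for the posterior.
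- Section 6.2 bounds the error of one step by a local cost. As in Li and Yan [2024], this cost involves the squared Frobenius norm of the posterior covariance.
- Section 6.3 bounds the accumulated cost, conditionally on the endpoint, in two ways. These give the two terms of $\mathrm E_{\rm rare}$.
- Section 6.4 converts the cost into a bound on the density ratio and concludes.

**Additional notations.** In this section $c,C$ are universal constants and $\|\cdot\|$ is the Frobenius norm. Brackets $\langle\cdot\rangle$ denote expectation for $z$ drawn from the law of $X_0$ given $X_t=x$. We set
$$v=\frac{z-x}{\sqrt t},\quad \bar v=\langle v\rangle,\quad w=v-\bar v,\quad \Sigma=\langle ww^\top\rangle,\quad \tau=\operatorname{tr}\Sigma,\quad m=\langle|v|^2\rangle=\tau+|\bar v|^2,$$
and $H=\nabla s$. Along the process, a subscript $t$ means evaluation at $(t,X_t)$, and a subscript $k$ means evaluation at $(t_k,X_{t_k})$. We write $\mathbb E_{j,x}$ for expectation given $X_{t_j}=x$. Finally,
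$$U_t(x)=\log\int e^{-|x-z|^2/(2t)}\mu(\mathrm dz),\qquad \Lambda_j=U_{3T}-U_{t_j}.$$
Note that $U_t(x)$ is nondecreasing in $t$.

### 6.1 Posterior identities and moments

Derivatives of $\log p_t$ are posterior cumulants:
$$s=\frac{\bar v}{\sqrt t},\quad H=\frac{\Sigma-I}{t},\quad t^{3/2}\nabla\operatorname{tr}H=\langle|w|^2w\rangle,\quad t^2\Delta\operatorname{tr}H=\langle|w|^4\rangle-\tau^2-2\|\Sigma\|^2.\tag{2}$$
Let $\mathcal L=\partial_t+\frac12\Delta$ and $g=\mathcal L\log p$.

**Lemma 6.1.** *We have $-d\le tg\le m$ and $t^2\mathcal Lg\ge-\frac12\|\Sigma\|^2-3m$.*

*Proof.* The heat equation gives $g=\operatorname{tr}H+\frac12|s|^2=(\frac{m+\tau}2-d)/t$, hence the first claim. Since $\mathcal L$ commutes with derivatives,
$$\mathcal Lg=\Delta g+s\cdot\nabla g+\tfrac12\|H\|^2=\Delta\operatorname{tr}H+2s\cdot\nabla\operatorname{tr}H+s^\top Hs+\tfrac32\|H\|^2.$$
By (2), with the variance taken under the posterior,
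$$t^2\mathcal Lg=\operatorname{Var}\big(|w|^2+\bar v\cdot w\big)-\tfrac12\|\Sigma\|^2-3\tau-|\bar v|^2+\tfrac32d.\qquad\square$$

**Lemma 6.2.** *Let $M\ge d$, $\Lambda_j(x)\le M$ and $t\in[t_j,T]$. Then, at $(t,X_t)$,*
$$\mathbb E_{j,x}\,e^{m/24}\le e^M,\qquad \mathbb E_{j,x}\langle e^{|w|^2/96}\rangle\le e^M.\tag{3}$$
*The same bounds hold without conditioning, for any $M\ge d$.*

*Proof.* We have $\langle e^{|v|^2/4}\rangle=e^{U_{2t}-U_t}$, so Jensen's inequality gives $m(t,x)\le4\Lambda_j(x)$. Let $y\in\mathbb R^d$. The inequality $|x-z|^2\le\frac32|y-z|^2+3|x-y|^2$ yields
$$U_{2t}(y)\le U_{3t}(x)+\frac{|x-y|^2}{2t}.$$
Jensen's inequality and $|y-z|^2\le2|x-z|^2+2|x-y|^2$ yield
$$U_t(y)\ge U_t(x)-\frac{m(t,x)}2-\frac{|x-y|^2}t.$$
Hence, at $(t,y)$,
$$\log\langle e^{|v|^2/4}\rangle\le3\Lambda_j(x)+\frac{3|x-y|^2}{2t}.\tag{4}$$
Take $y=x+\sqrt{t-t_j}\,Z$ with $Z$ standard Gaussian. Then $\mathbb E_{j,x}\langle e^{|v|^2/24}\rangle\le e^{M/2}\,\mathbb Ee^{|Z|^2/4}\le e^M$. Without conditioning, $v$ is standard Gaussian and the same bound holds. Now (3) follows from Jensen's inequality and $|w|^2\le2|v|^2+2m$. $\square$

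By (4), all derivatives of $\log p_t$ grow polynomially in space, uniformly for $t\in[\delta,T]$. This justifies the differentiations and Gaussian integrations by parts below.

We will also use a consequence of (3). If $F$ is one of $m,\tau,|w|^2$, and $G\ge0$ has second moment at most $CM^4$, then
$$\mathbb E_{j,x}\langle FG\rangle\le C\big(M\,\mathbb E_{j,x}\langle G\rangle+1\big).\tag{5}$$
Indeed, by Cauchy–Schwarz the event $\{F>576M\}$ contributes at most $CM^2e^{-M}$.

### 6.2 Control of one step

Define
$$\xi_k(y,x)=\log\frac{p_{t_k}(x)}{p_{t_{k-1}}(y)}-s_{t_k}(x)\cdot(x-y)-\frac{h_k}2|s_{t_k}(x)|^2,\qquad \zeta_k(y,x)=\frac{y-x-h_ks_{t_k}(x)}{\sqrt{h_k}}.$$
When arguments are omitted, they are $(X_{t_{k-1}},X_{t_k})$. The function $e^{\xi_k}$ is the density of the transition (1) with respect to the exact backward transition. Thus $(Y_j,\dots,Y_N)$ has density $\exp(\sum_{k>j}\xi_k)$ with respect to $(X_{t_j},\dots,X_{t_N})$. In particular,
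$$\frac{q(y)}{p_\delta(y)}=\mathbb E_{0,y}\exp\Big(\sum_k\xi_k\Big).\tag{6}$$
This is the identity behind the usual evidence lower bound.

Let $f(t)=\mathbb E_{j,x}\log p_t(X_t)$, so that $f'=\mathbb E_{j,x}\,g$ and $f''=\mathbb E_{j,x}\,\mathcal Lg$. For $k>j$, Gaussian integration by parts gives
$$\mathbb E_{j,x}\,\xi_k=f(t_k)-f(t_{k-1})-h_kf'(t_k)=-\int_{t_{k-1}}^{t_k}(t-t_{k-1})f''(t)\,\mathrm dt.\tag{7}$$
On this interval, $t-t_{k-1}\le\kappa t$.

The Brownian bridge formula gives
$$\zeta_k=\sqrt{\kappa_k}\,w_k+\sqrt{1-\kappa_k}\,Z_k',\tag{8}$$
where $w_k$ is evaluated at $z=X_0$, and $Z_k'$ is standard Gaussian and independent of $(X_0,(X_t)_{t\ge t_k})$. Under (1), $\zeta_k$ is standard Gaussian. Comparing the two densities,
$$e^{-\xi_k}=(1-\kappa_k)^{-d/2}\Big\langle\exp\Big(\frac{|\zeta_k|^2}2-\frac{|\zeta_k-\sqrt{\kappa_k}\,w|^2}{2(1-\kappa_k)}\Big)\Big\rangle.$$
For $\kappa\le1/2$, Jensen's inequality then yields
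$$\xi_k\le\kappa_k\big(|\zeta_k|^2+\tau_k\big).\tag{9}$$

From now on, $M$ is a number with $M\ge dL$ and $\kappa M\le1/384$. We define the local and accumulated costs
$$W_k=\kappa_k^2|\Sigma_k\zeta_k|^2+\kappa\int_{t_{k-1}}^{t_k}\big(\|\Sigma_t\|^2+M\big)\frac{\mathrm dt}t,\qquad \mathcal R_j(x)=\mathbb E_{j,x}\sum_{k>j}W_k.$$
Note that $W_k\ge\kappa_k^2M$ and $\sum_k\kappa_k\le L$.

**Lemma 6.3.** *There is a universal $C_0$ such that $\Lambda_{k-1}(y)\le M$ implies*
$$\mathbb E_{k-1,y}\,e^{2\xi_k}\le1+C_0\,\mathbb E_{k-1,y}W_k.$$

*Proof.* Write $\mathbb E$ for $\mathbb E_{k-1,y}$ and $X_{t_k}=y+\sqrt{h_k}Z$. Then $\zeta_k=-Z-\sqrt{\kappa_k}\,\bar v_k$. By (3), $\mathbb Em_t\le24M$.

We first bound the mean. By (7) and Lemma 6.1,
$$\mathbb E\xi_k\le72\,\mathbb EW_k,\qquad |\mathbb E\xi_k|\le50\kappa M\le\tfrac15.$$

For the variance, observe that $\nabla_x\xi_k=\sqrt{h_k}\,H_k\zeta_k$. The Gaussian Poincaré inequality gives
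$$\operatorname{Var}\xi_k\le\kappa_k^2\,\mathbb E|(\Sigma_k-I)\zeta_k|^2\le\kappa_k^2\,\mathbb E\big[|\Sigma_k\zeta_k|^2+|\zeta_k|^2\big]\le C\,\mathbb EW_k.$$

For the upper tail, (9) gives $\xi_k\le2\kappa_kF$ with $F=|Z|^2+m_k$. By (3) and Cauchy–Schwarz, $\mathbb Ee^{F/48}\le e^M$. Hence
$$\mathbb E\big[e^{2\xi_k}\mathbf 1_{\xi_k>1}\big]\le\mathbb E\big[e^{F/96}\mathbf 1_{F>1/(2\kappa_k)}\big]\le e^{M-1/(192\kappa_k)}\le e^{-1/(384\kappa_k)}\le C\kappa_k^2.$$

Finally, $e^{2u}\mathbf 1_{u\le1}\le1+2u+5u^2$ for all real $u$. Since $|\mathbb E\xi_k|\le\frac15$,
$$\mathbb Ee^{2\xi_k}\le1+3(\mathbb E\xi_k)_++5\operatorname{Var}\xi_k+C\kappa_k^2.\qquad\square$$

### 6.3 Two bounds on the accumulated cost

The first bound expresses that a Brownian path cannot stay long on a boundary between modes.

**Lemma 6.4.** *If $\Lambda_j(x)\le M$, then $\mathcal R_j(x)\le C\kappa L\sqrt d\,M^{3/2}$.*

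*Proof.* Write $\mathbb E$ for $\mathbb E_{j,x}$. By Gaussian integration by parts and Cauchy–Schwarz,
$$\mathbb E\tau_t=d+\frac t{t-t_j}\,\mathbb E[(X_t-x)\cdot s_t]\le d+\sqrt{\frac{td\,\mathbb Em_t}{t-t_j}}\le C\sqrt{\frac{dMt}{t-t_j}}.\tag{10}$$
By (5), $\mathbb E\|\Sigma_t\|^2\le\mathbb E\tau_t^2\le CM(\mathbb E\tau_t+1)$.

Next let $Z=(X_{t_k}-X_{t_{k-1}})/\sqrt{h_k}$. Then
$$|\Sigma_k\zeta_k|^2\le2\tau_k\,Z^\top\Sigma_kZ+2\kappa\,m_k\tau_k^2.$$
Two integrations by parts in $Z$, followed by (2) and (5), give
$$\mathbb E[Z^\top\Sigma_kZ]=\mathbb E[\tau_k+h_kt_k\,\Delta\operatorname{tr}H_k]\le\mathbb E[\tau_k+\kappa\langle|w|^4\rangle]\le C(\mathbb E\tau_k+1).$$
Using (5) again and $\kappa M\le1$, we obtain $\mathbb E|\Sigma_k\zeta_k|^2\le CM(\mathbb E\tau_k+1)$.

Combining these bounds with (10), and using that $t(t-t_j)$ increases,
$$\mathbb EW_k\le C\kappa\sqrt d\,M^{3/2}\int_{t_{k-1}}^{t_k}\frac{\mathrm dt}{\sqrt{t(t-t_j)}}.$$
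The sum of these integrals is $2\operatorname{arccosh}\sqrt{T/t_j}\le L$. $\square$

The second bound uses two known facts.

The first is that $s_t(X_t)$ is a martingale in reversed time for $\mathcal G_t=\sigma(X_u:u\ge t)$, with quadratic variation $\int\|H_t\|^2\mathrm dt$. See Conforti et al. [2025], and Fassina et al. [2026, Section 6.2] for arbitrary $\mu$.

The second is the Garsia–Neveu inequality [Dellacherie and Meyer, 1982, Chapter VI]. Let $A$ be a nondecreasing process starting from $0$, either adapted and absolutely continuous, or predictable in discrete time. Suppose that, at every time, the conditional expectation of its remaining increase is at most that of a variable $F$. Then $\|A_\infty\|_{L^n}\le n\|F\|_{L^n}$ for all $n\ge1$.

**Lemma 6.5.** *Assume H1 and take $M=dL+4r$. Then, for every $j$,*
$$\mathbb P\big(\mathcal R_j(X_{t_j})>C\kappa LMr\big)\le Ce^{-4r}.$$

*Proof.* Set $n=12r\le3M$ and $W=\sum_kW_k$. Let $F=m_\delta+\int_\delta^Tm_t\,\mathrm dt/t$. Each $m_t$ is a conditional expectation of a $\chi^2_d$ variable, so $\|F\|_{L^n}\le CL(d+n)\le CLM$.

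*The integral term.* The martingale property and an integration by parts in time give
$$\mathbb E\Big[\int_\delta^tu\|H_u\|^2\mathrm du\,\Big|\,\mathcal G_t\Big]=\mathbb E\Big[\delta|s_\delta|^2-t|s_t|^2+\int_\delta^t|s_u|^2\mathrm du\,\Big|\,\mathcal G_t\Big]\le\mathbb E[F\mid\mathcal G_t].\tag{11}$$
By Garsia–Neveu, $S_0=\int_\delta^T\|\Sigma_t-I\|^2\,\mathrm dt/t$ satisfies $\|S_0\|_{L^n}\le CLMr$.

*The values on the grid.* Differentiating $s_{t_k}(x)=\mathbb E[s_{k-1}\mid X_{t_k}=x]$ in $x$ gives
$$\mathbb E[(s_{k-1}-s_k)\zeta_k^\top\mid\mathcal G_{t_k}]=\sqrt{h_k}\,H_k.$$
By (8), $\mathbb E[\zeta_k\zeta_k^\top\mid\mathcal G_{t_k}]\preceq(1+\kappa\tau_k)I$. Applying Cauchy–Schwarz to $(s_{k-1}-s_k)\cdot H_k\zeta_k$, which is the classical comparison with linear regression, we find
$$\frac{h_k\|H_k\|^2}{1+\kappa\tau_k}\le\mathbb E\big[|s_{k-1}-s_k|^2\mid\mathcal G_{t_k}\big]=\mathbb E\Big[\int_{t_{k-1}}^{t_k}\|H_u\|^2\mathrm du\,\Big|\,\mathcal G_{t_k}\Big].$$
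Since $t_k\le2t_{k-1}$, (11) and the discrete Garsia–Neveu inequality show that
$$S_1=\sum_k\frac{\kappa_k\|\Sigma_k-I\|^2}{1+\kappa\tau_k}$$
also satisfies $\|S_1\|_{L^n}\le CLMr$.

*A tail bound for $W$.* Let $\iota_k=\mathbf 1\{\tau_k\le480M\}$. Each of the following three statements fails with probability at most $2e^{-n}$.

1. $S_0+S_1\le CLMr$. This is Markov's inequality.
2. $\tau_k\le480M$ and $|w_k|^2\le480M$ for all $k\geq1$. This follows from (3) and a union bound, since $N\le e^M$.
3. $\sum_k\iota_k\kappa_k|\Sigma_kZ'_k|^2\le2\sum_k\iota_k\kappa_k\|\Sigma_k\|^2+n/\theta$, where $1/\theta=4\kappa(480M)^2$.

For the third, use $\mathbb Ee^{|\Gamma Z|^2}\le e^{2\|\Gamma\|^2}$, valid for any matrix $\Gamma$ of operator norm at most $\frac12$. Apply it conditionally to $\Gamma=\iota_k\sqrt{\theta\kappa_k}\,\Sigma_k$ and $Z=Z_k'$, for $k=1,\dots,N$ in turn, and conclude by Markov's inequality.

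By (8), $|\Sigma_k\zeta_k|^2\le2|\Sigma_kZ'_k|^2+2\kappa|w_k|^2\|\Sigma_k\|^2$. Since $\kappa M\le1$, the three statements imply $W\le a_1:=C\kappa LMr$. Thus $\mathbb P(W>a_1)\le6e^{-12r}$.

*Conditioning.* The triangle inequality, (3) and (8) give $\|W\|_{L^2}\le C\kappa LM^3$. Also $\mathcal R_j(X_{t_j})\le a_1+\mathbb E[W\mathbf 1_{W>a_1}\mid X_{t_j}]$. Therefore
$$\mathbb P\big(\mathcal R_j(X_{t_j})>2a_1\big)\le\frac{\mathbb E[W\mathbf 1_{W>a_1}]}{a_1}\le CM^2e^{-6r}.$$
We conclude using $M\le1/\kappa\le e^r$. $\square$

### 6.4 Proof of Theorem 2.1 and Proposition 4.1

For $a\ge\kappa LM$, let $G_k=\{\Lambda_k\le M,\ \mathcal R_k\le a\}$ and
$$u_j(x)=\mathbb E_{j,x}\Big[\exp\Big(\sum_{k>j}\xi_k\Big)\prod_{k\ge j}\mathbf 1_{G_k}(X_{t_k})\Big].$$
Then $p_{t_j}u_j$ is the density of $Y_j$ on the event $\{Y_k\in G_k\text{ for all }k\ge j\}$.

**Lemma 6.6.** *If $C_0a\le\frac12$, then $u_j\le1+C_0a$ for every $j$, and $q\ge e^{-Ca}p_\delta$ on $G_0$.*

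*Proof.* For the first claim we follow Khasminskii [1959]. Put $V_k=C_0\,\mathbb E[W_k\mid X_{t_{k-1}}]$ and
$$\bar u_j(x)=\mathbb E_{j,x}\prod_{k>j}(1+V_k)\mathbf 1_{G_{k-1}}(X_{t_{k-1}}),\qquad \bar u_N=1.$$
For $j<N$, $\bar u_j$ vanishes outside $G_j$. On $G_j$, expand
$$\prod_{k>j}(1+V_k)=1+\sum_{k>j}V_k\prod_{l>k}(1+V_l).$$
The Markov property gives $\bar u_j\le1+C_0a\max_{k>j}\sup\bar u_k$. By backward induction, $\bar u_j\le(1-C_0a)^{-1}$.

By Lemma 6.3, the product $\prod_{k>j}e^{2\xi_k}(1+V_k)^{-1}\mathbf 1_{G_{k-1}}(X_{t_{k-1}})$ has expectation at most $1$ under $\mathbb E_{j,x}$. Cauchy–Schwarz now gives $u_j\le\bar u_j^{1/2}\le1+C_0a$.

For the second claim, let $y\in G_0$ and set
$$f(t)=\mathbb E_{0,y}\log p_t(X_t),\qquad b(t)=t^{-2}\,\mathbb E_{0,y}\big[\tfrac12\|\Sigma_t\|^2+3m_t\big].$$
By Lemma 6.1, $f''+b\ge0$. Jensen's inequality in (6), together with (7), yields
$$\log\frac{p_\delta(y)}{q(y)}\le\kappa\int_\delta^Tt\,(f''+b)\,\mathrm dt=\kappa\Big[Tf'(T)-\delta f'(\delta)-\int_\delta^Tf'\Big]+\kappa\int_\delta^Tt\,b\,\mathrm dt.$$
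Since $-d\le tf'\le24M$, this is at most $\kappa(24M+d+dL)+72\,\mathcal R_0(y)\le Ca$. $\square$

*Proof of Theorem 2.1.* Take $M=dL+4r$ and $a=C\kappa LM\min\{r,\sqrt{dM}\}$ with $C$ large. Treating $r\le dL$ and $r>dL$ separately shows that $a\le C'\mathrm E_{\rm rare}$. By H2, we may assume $\kappa M\le1/384$ and $C_0a\le\frac12$.

We have $\mathbb Ee^{\Lambda_j(X_{t_j})}=(3T/t_j)^{d/2}\le e^{dL}$. Markov's inequality and Lemmas 6.4 and 6.5 thus give
$$\mathbb P(X_{t_j}\notin G_j)\le Ce^{-4r}.\tag{12}$$

We need a similar bound for the sampler. If $x\in G_k$, then $\tau(t_k,x)\le4M$. Since $e^{\xi_k}$ is the density of the transition (1), inequality (9) gives
$$\mathbb E[e^{2\xi_k}\mid X_{t_k}=x]\le e^{4\kappa M}\,\mathbb Ee^{\kappa|Z|^2}\le2.$$
For $j<N$, the probability that $j$ is the largest index with $Y_j\notin G_j$ equals
$$\mathbb E\big[u_{j+1}(X_{t_{j+1}})\,e^{\xi_{j+1}}\,\mathbf 1\{X_{t_j}\notin G_j\}\big].$$
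By $u_{j+1}\le2\cdot\mathbf 1_{G_{j+1}}$, Cauchy–Schwarz and (12), this is at most $Ce^{-2r}$. For $j=N$, use (12) directly. Summing over $j$ and using H1, the sampler leaves the sets $G_j$ with probability at most $C\kappa e^{-r}$.

If $P(A)\ge e^{-r}$, Lemma 6.6 now gives
$$e^{-Ca}(1-Ce^{-3r})\,P(A)\le Q(A)\le(1+C_0a+C\kappa)\,P(A).$$
Since $e^{-r}\le\kappa\le a$, the theorem follows. $\square$

*Proof of Proposition 4.1.* Let $p_0$ be the density of $\mu$. Gaussian concentration and Jensen's inequality give, respectively,
$$p_{3T}\le p_0\,e^{\ell\sqrt{3Td}+3\ell^2T/2},\qquad p_\delta\ge p_0\,e^{-\ell\sqrt{\delta d}}.$$
Hence $\Lambda_j\le\Lambda_0\le M:=3(dL+\ell^2T)$ everywhere. By Lemma 6.4, all the sets $G_k$ at level $Ca$ equal $\mathbb R^d$, so that $u_0=q/p_\delta$. Lemma 6.6 gives $|\log(q/p_\delta)|\le C'a$. The general case follows because $\pi\mapsto q^\pi$ is linear and order-preserving. $\square$

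## 7 Proofs of Theorem 3.1 and Corollary 3.2

By scaling we take $\delta=1$. Constants may now depend on $T$. Let $\nu_t$ be the density of $\mathcal N(0,(1+t)I)$, and let $\nu=\nu_1$.

- Section 7.1 constructs a random target.
- Section 7.2 shows that $\log(q/p_1)$ is large on average under $\nu$.
- Section 7.3 shows that points drawn from $\nu$ are not too rare under $P$, and concludes.

### 7.1 The random target

For $\lambda\ge1$, set $R=\sqrt{d+\lambda}$ and $\alpha=\sqrt d/R$. Let $\rho$ be uniform on the sphere of radius $R$. Let $(a_i,z_i)$ be a Poisson process with intensity $\frac{\alpha}{\Gamma(1-\alpha)}a^{-1-\alpha}\mathrm da\,\rho(\mathrm dz)$, and define
$$S=\sum_ia_i,\qquad \mu=S^{-1}\sum_ia_i\delta_{z_i},\qquad e_i=z_i/R.$$
We write $\mathbf E$ for the average over $\mu$.

We use two classical facts [Pitman and Yor, 1997]. The variable $S$ is positive stable, with $\mathbf ES^\theta=\Gamma(1-\theta/\alpha)/\Gamma(1-\theta)$ for $\theta<\alpha$. A size-biased pick from the weights $a_i/S$ has law $\mathrm{Beta}(1-\alpha,\alpha)$.

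Fix $(t,x)$ and let
$$\bar p_t(x)=\Big(\int\varphi_t(x-z)^\alpha\rho(\mathrm dz)\Big)^{1/\alpha}.$$
By the mapping theorem, the points $(a_i\varphi_t(x-z_i)/\bar p_t(x),\,z_i)$ form a Poisson process of the same form, with $\rho$ replaced by the probability measure $\rho_{t,x}\propto e^{\alpha x\cdot z/t}\rho$. This has two consequences. First,
$$p_t(x)=\bar p_t(x)\,S_{t,x}/S,\qquad\text{where }S_{t,x}\text{ has the law of }S.\tag{13}$$
Second, the ranked posterior weights $\pi_i=\pi_i(t,x)$ have the law of the ranked prior weights. Given these weights, the corresponding atoms are i.i.d. with law $\rho_{t,x}$.

We need two estimates on the cosine $u$ of the angle between $x$ and $z\sim\rho_{t,x}$. Let $\gamma=\alpha R|x|/t$. For $d\ge2$, the density of $u$ is proportional to $(1-u^2)^{(d-3)/2}e^{\gamma u}$. Hence
$$\operatorname{Var}u\le4/d,\qquad (d-1)\,\mathbb Eu=\gamma\,\mathbb E[1-u^2].\tag{14}$$
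The inequality is trivial for $d\le3$, and follows from $(d-3)$-strong log-concavity for $d\ge4$. The identity is an integration by parts. For $d=1$, $\mathbb Eu=\tanh\gamma$.

We measure how much the posterior is split by
$$\beta_i=\frac{\pi_i}4\sum_j\pi_j(1-e_i\cdot e_j)^2\le\pi_i(1-\pi_i),\qquad J=\sum_i\pi_i\beta_i^2\le1.$$
Set $J_\alpha=\alpha(1-\alpha)(1+\alpha)(2-\alpha)/24$ and $D=\sqrt{2(1+T)d}$.

**Lemma 7.1.** *For $t\in[1,T]$, we have $\mathbf EJ(t,x)\le J_\alpha$ for all $x$, and $\mathbf EJ(t,x)\ge cJ_\alpha$ for $|x|\le D$. Moreover, $R^4J_\alpha\ge\lambda R\sqrt d/24$.*

*Proof.* The Beta law gives $\mathbf E\sum_i\pi_i^3(1-\pi_i)^2=J_\alpha$, which proves the first claim.

Given the weights, $e_i\cdot e_j$ has mean $(\mathbb Eu)^2$ for $i\ne j$. By Jensen's inequality, the conditional mean of $\beta_i$ is at least $\frac14\pi_i(1-\pi_i)(1-(\mathbb Eu)^2)^2$. If $|x|\le D$, then $\gamma\le Cd$. For $d\ge2$, (14) gives $0\le\mathbb Eu\le C(1-(\mathbb Eu)^2)$, so $1-(\mathbb Eu)^2\ge c$. For $d=1$ the same holds because $\gamma\le C$. Another use of Jensen's inequality proves the second claim.

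Finally, $R^4J_\alpha\ge R^2\sqrt d\,(R-\sqrt d)/12$ and $R-\sqrt d\ge\lambda/(2R)$. $\square$

### 7.2 Average inflation of the density

Jensen's inequality in (6) alone does not detect the inflation. We first change the forward transitions in a way that leaves every marginal $\nu_{t_k}$ unchanged. The gains from the different steps then add up.

**Lemma 7.2.** *If $\lambda\ge C$ and $h_kR^2\le1$ for all $k$, then*
$$\mathbf E\int\nu\log\frac q{p_1}\ \ge\ c\,\lambda R\sqrt d\,\sum_kh_k^2.$$

*Proof.* Let $\Pi_k(y,x)=\nu_{t_{k-1}}(y)\varphi_{h_k}(x-y)$, and write $\Pi_k[\cdot]$ for integration against this density. Suppose that $|\eta_k|\le\frac12$ and that $\eta_k$ has conditional mean zero under $\Pi_k$, both given $x$ and given $y$. Then $(1+\eta_k(y,x))\varphi_{h_k}(x-y)$ is a Markov kernel sending $\nu_{t_{k-1}}$ to $\nu_{t_k}$.

Change to these kernels in (6), apply Jensen's inequality and integrate against $\nu$. Since $(1+\eta)\log(1+\eta)\le\eta+\eta^2$, we obtain
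$$\int\nu\log\frac q{p_1}\ge\sum_k\Big(\Pi_k[\xi_k]+\Pi_k[\eta_k\xi_k]-\Pi_k[\eta_k^2]\Big).\tag{15}$$

*The unperturbed term.* Identity (7) holds for $\Pi_k[\xi_k]$ with $f(t)=\int\nu_t\log p_t$. Both $f$ and $f'$ are bounded uniformly in $\mu$, which lives on a fixed sphere. We may therefore average over $\mu$. By (13),
$$\bar f(t):=\mathbf Ef(t)=\int\nu_t\log\bar p_t=-\frac d2\log(2\pi t)-\frac{d(1+t)+R^2}{2t}+\Psi\Big(\frac{\sqrt{1+t}}t\Big),$$
where
$$\Psi(b)=\alpha^{-1}\,\mathbb E\psi(\alpha bZ),\qquad \psi(x)=\log\int e^{x\cdot z}\rho(\mathrm dz).$$
Clearly $|\Psi'|\le R\sqrt d$. By (14), $0\le\Psi''\le\alpha R^2\,\mathbb E|Z|^2\cdot4/d\le4R^2$. Hence $|\bar f''|\le CR^2$ and
$$\mathbf E\,\Pi_k[\xi_k]\ge-CR^2h_k^2.\tag{16}$$

*The perturbation.* Fix $k$, write $h=h_k$, and evaluate posterior quantities at $(t_k,x)$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $\theta>0$, define
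$$\Phi_i(y,x)=h\,\Pi_k(y,x)\,\pi_i\beta_i\;\chi\Big(\frac{|x|}D\Big)\chi\Big(\frac{e_i\cdot(x-y)}{\sqrt h}\Big),\qquad \eta_k=\frac\theta{\Pi_k}\sum_i(e_i\cdot\nabla_x)(e_i\cdot\nabla_y)\Phi_i.$$
On the support of $\Phi_i$,
$$|e_i\cdot(x-y)|\le2\sqrt h,\qquad |e_i\cdot y|\le CR\le Ch^{-1/2}.$$
Since $|\nabla\log\pi_j|\le2R$ for all $j$, we also have $|\nabla(\pi_i\beta_i)|\le6R\,\pi_i\beta_i\le6h^{-1/2}\pi_i\beta_i$. Each of the two derivatives thus costs a factor at most $Ch^{-1/2}$. Therefore
$$|\eta_k|\le C\theta\sum_i\pi_i\beta_i\le C\theta\sqrt J,\tag{17}$$
and the series converges absolutely. Each term of $\eta_k\Pi_k$ is a derivative in $x$ and also a derivative in $y$, so both conditional means of $\eta_k$ vanish.

Up to a function of $x$ and a function of $y$, $\xi_k$ equals $s_{t_k}(x)\cdot y$. Two integrations by parts give
$$\Pi_k[\eta_k\xi_k]=\theta\sum_i\iint e_i^\top H(x)\,e_i\;\Phi_i(y,x)\,\mathrm dy\,\mathrm dx.$$
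The posterior variance of $e_i\cdot z$ is $\frac12\sum_{j,l}\pi_j\pi_l\,(e_i\cdot(z_j-z_l))^2$. Keeping the terms with $j=i$ or $l=i$ shows that it is at least $4R^2\beta_i$. By (2),
$$e_i^\top He_i\ge4R^2\beta_i/T^2-1.$$

Under $\Pi_k$ and given $x$ with $|x|\le D$, the variable $e_i\cdot(x-y)/\sqrt h$ is Gaussian. Its mean is at most $\sqrt h\,D\le C$ in absolute value and its variance lies in $[\frac12,1]$. It therefore falls in $[-1,1]$ with probability at least $c$. This gives
$$\Pi_k[\eta_k\xi_k]\ge\theta h\Big(cR^2\int_{|x|\le D}J\,\nu_{t_k}-1\Big).$$
The ball $\{|x|\le D\}$ has mass at least $\frac12$ under $\nu_{t_k}$. By Lemma 7.1 and (17),
$$\mathbf E\big(\Pi_k[\eta_k\xi_k]-\Pi_k[\eta_k^2]\big)\ge c\,\theta hR^2J_\alpha-\theta h-C\theta^2J_\alpha.$$
Choose $\theta=c'hR^2$ with $c'$ small. Then $|\eta_k|\le\frac12$, and the right-hand side is at least $h^2(cR^4J_\alpha-R^2)$ for a new constant $c$.

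Combining this with (15), (16) and Lemma 7.1,
$$\mathbf E\int\nu\log\frac q{p_1}\ge\big(c\lambda R\sqrt d-CR^2\big)\sum_kh_k^2.$$
Since $\lambda\sqrt d/R\ge\lambda/\sqrt{1+\lambda}$, the first term dominates for large $\lambda$. $\square$

### 7.3 Proof of Theorem 3.1 and Corollary 3.2

Let $\bar\nu$ be the joint law of $\mu$ and an independent point $x\sim\nu$. Let $\mathcal I=\log(\nu(x)/p_1(x))$.

**Lemma 7.3.** *For $\lambda\ge1$, $\int e^{\mathcal I/8}\,\mathrm d\bar\nu\le e^{C\lambda}$.*

*Proof.* Suppose first that $\lambda\ge d$. Since $p_1(x)\ge(2\pi)^{-d/2}e^{-|x|^2-R^2}$, we have $\mathcal I\le|x|^2+2\lambda$. The claim follows from $\int e^{|x|^2/8}\nu=2^{d/2}$.

Now let $\lambda\le d$, so that $\alpha\ge1/\sqrt2$. The function $\psi$ is nonnegative and $R$-Lipschitz. Hence $\alpha^{-1}\psi(\alpha x)\ge\psi(x)-(R-\sqrt d)|x|$, and (13) gives
$$\mathcal I\le\log\frac{\nu(x)}{\rho*\varphi_1(x)}+(R-\sqrt d)|x|+\log S-\log S_{1,x}.$$
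By Hölder's inequality, it suffices to bound the exponential moment of order $\frac12$ of each term by $e^{C\lambda}$.

For the last two terms, $\mathbf ES^{\pm1/2}\le C$. For the second, use Gaussian concentration and $R-\sqrt d\le\min\{\sqrt\lambda,\lambda/\sqrt d\}$. For the first, write $\nu=\mathcal N(0,I)*\varphi_1$ and couple $Z\sim\mathcal N(0,I)$ with $RZ/|Z|\sim\rho$. Joint convexity of $(a,b)\mapsto a^{3/2}b^{-1/2}$ gives
$$\int\nu^{3/2}(\rho*\varphi_1)^{-1/2}\le\mathbb E\,e^{\frac38(|Z|-R)^2}\le e^{C\lambda}\,\mathbb E\,e^{\frac7{16}(|Z|-\mathbb E|Z|)^2}\le e^{C'\lambda}.$$
Here we used $0\le R-\mathbb E|Z|\le\sqrt\lambda+1$ and Gaussian concentration. $\square$

*Proof of Theorem 3.1.* Let $\varepsilon\ge0$ be the one-sided supremum in the statement. We may assume that it is finite. For every target, the event $A=\{q>e^\varepsilon p_1\}$ then has $P(A)<e^{-r}$.

Take $\lambda=c_1r$ with $c_1\le1$ small. By Lemma 7.3,
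$$\bar\nu(x\in A)\le\bar\nu(\mathcal I>r/2)+e^{r/2}\,\mathbf EP(A)\le2e^{-r/32}.$$
Write $\log(q/p_1)=\log(q/\nu)+\mathcal I$. Since $\int(q/\nu)\,\mathrm d\bar\nu=1$, Lemma 7.3 shows that the positive part of $\log(q/p_1)$ has norm at most $Cr$ in $L^2(\bar\nu)$. By Cauchy–Schwarz,
$$\mathbf E\int\nu\log\frac q{p_1}\le\varepsilon+Cre^{-r/64}.$$

The assumptions of the theorem ensure that $\lambda$ is large and $h_kR^2\le\kappa T(d+r)\le1$. Moreover, $\sum_kh_k^2\ge(T-1)^2/N$. By Lemma 7.2, the left-hand side is at least $c\,r\sqrt{d(d+r)}/N\ge cK(d,r)/(2N)$. The theorem follows. $\square$

*Proof of Corollary 3.2.* Constants now depend on the schedule, and $c/N\le\kappa\le C/N$.

For the upper bound, apply Theorem 2.1 at rarity $\max\{r,\log(eN/\kappa)\}$. For $N\ge5$ this gives
$$\mathcal E(r)\le C\,\frac{K(d,r)+K(d,\log N)}N$$
whenever the right-hand side is small enough. The right-hand side decreases in $N$. At $N=\lceil C_1K(d,r)/\varepsilon\rceil$ we have $\log N\le\log C_1+Cr$, so it is at most $C\varepsilon(\log C_1)^{3/2}/C_1$. Taking $C_1$ large proves the upper bound.

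For the lower bound, let $c$ be the constant of Theorem 3.1 and take $N=\lfloor cK(d,r)/(2\varepsilon)\rfloor$. Since $K(d,r)\ge\sqrt r\,(d+r)$, the condition $\kappa(d+r)\le c$ holds for large $r$. Theorem 3.1 gives $\mathcal E(r)\ge2\varepsilon-e^{-cr}>\varepsilon$. Hence $N^\star>N$. $\square$
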